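# An Approximation Scheme for Robust VPN Provisioning under Proportional Uncertainty Budgets

Claude

*Autonomous unpublished manuscript*

In the robust VPN provisioning problem of Altın, Amaldi, Belotti, and Pınar, each demand follows a single path in an undirected network, and the reserved capacity must withstand any Γ demands peaking together. Those authors proved NP-hardness for Γ = 1 but ran their experiments with Γ equal to 15% of the terminal pairs. We ask whether the two regimes differ in approximability. We give a deterministic polynomial-time approximation scheme whenever Γ is at least a fixed fraction of the number of uncertain demands, for arbitrary networks, nominal values, and deviations. Under the Exponential Time Hypothesis, proportional budgets are the exact threshold. If Γ is a computable function of the number of terminals whose ratio to the number of pairs has infimum zero, then on instances with deviations ρ times the nominal values, no polynomial-time algorithm improves by a constant on the factor 1 + ρ of shortest-path routing.

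**Keywords:** virtual private networks; robust optimization; budgeted uncertainty; rent-or-buy; approximation schemes; hardness of approximation

## 1. INTRODUCTION

A provider of Virtual Private Networks (VPNs) has to fix routes and reserve bandwidth before the traffic is known. Measurements give a range for every demand, and they usually show that only some demands peak at the same time. A link shared by many demands therefore needs less capacity than the sum of their peaks. This saving can justify long detours, which makes the routes hard to choose.

We study the model of this situation introduced by Altın, Amaldi, Belotti, and Pınar [1], who call it *Rob-G*. We are given a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, also regarded as lengths, and a set $Q\subseteq V$ of terminals. Let $S$ be the set of ordered pairs of distinct terminals. Pair $i\in S$ has endpoints $s_i,t_i$, a nominal demand $a_i\ge0$, and a deviation $b_i\ge0$. As in Bertsimas and Sim [3], at most $\Gamma$ demands deviate together, where the *budget* $\Gamma$ is a positive integer. An edge used by a set $A$ of demands thus needs capacity

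$$f(A)=a(A)+\max\{b(A'):A'\subseteq A,\ |A'|\le\Gamma\},\tag{1}$$

where $a(A)=\sum_{i\in A}a_i$, and similarly for other weights. A *routing* selects an $s_i$–$t_i$ path $P_i$ for each $i$. Its cost is $\sum_e c_ef(A_e)$, where $A_e=\{i:e\in P_i\}$. We write OPT for the minimum cost, $n$ for the input size, and $k$ for the number of *uncertain* demands, those with $b_i>0$.

The hose-model tree conjecture stated in [1] has been proved [8]. For *Rob-G*, the closest results we know of are the following.

- The problem is NP-hard for $\Gamma=1$ [1]. If $b_i\le\rho a_i$ for all $i$, shortest paths cost at most $(1+\rho)$OPT, because $a(A)\le f(A)\le(1+\rho)a(A)$. The intervals in [1] allow $\rho=1$.
- The case $a_i=0$, $b_i\in\{0,1\}$ is unit-demand multicommodity rent-or-buy with buying cost $\Gamma$. It has constant-factor approximations [9]. General concave functions of the load admit a logarithmic factor, even when they vary from edge to edge [7].
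- Uniform buy-at-bulk design is hard to approximate within some polylogarithmic factor, unless NP has randomized quasi-polynomial algorithms [2]. The same holds for single-path design with general demand polytopes [14].
- Connected facility location, and hence *single-sink* rent-or-buy, has a polynomial-time approximation scheme (PTAS) when the number of clients divided by the buying cost is bounded [5].

The experiments in [1] take $\Gamma$ to be 15% of $|S|$, far from the value used in the hardness proof. This leads to our question: *does a budget proportional to the number of demands make the problem easier?*

Our main result is a PTAS for $\Gamma\ge\gamma k$, for every fixed $\gamma>0$, with no restriction on the network, the nominal demands, or the deviations (cf. Proposition 4). As far as we know, this is new even for multicommodity rent-or-buy. When the uncertain demands all have the same $(a_i,b_i)$, the running time for fixed $\gamma$ is $n^{O(\varepsilon^{-1}\log^3(2/\varepsilon))}$. For $\gamma\le1/5$, this exponent is optimal up to the logarithmic factors under the randomized Gap Exponential Time Hypothesis (Gap-ETH) (cf. Proposition 5). We also show that no smaller order of budget suffices. Under the Exponential Time Hypothesis (ETH), the factor $1+\rho$ is optimal for every computable budget rule with $\Gamma/|S|\to0$, however slow the convergence (cf. Proposition 7).

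In single-sink rent-or-buy with a proportional buying cost, the bought edges form a tree with few leaves. In *Rob-G*, demands of different kinds prefer different paths, and two paths may meet and separate many times. Our main tool (cf. Proposition 2) replaces such a tangle by a bounded number of shared shortest paths at an arbitrarily small loss.

Section 2 introduces trunk designs, over which the algorithm searches. Section 3 gives the approximation scheme and Section 4 the lower bounds. Section 5 discusses limitations.

## 2. TRUNK MODELS

### 2.1. The Reservation Function

The function $f$ is monotone and subadditive. The dualization used in [1, 3] gives

$$f(A)=\min_{\pi\ge0}\Big\{\Gamma\pi+\sum_{i\in A}\big(a_i+(b_i-\pi)^+\big)\Big\},\tag{2}$$

and the minimizing *threshold* $\pi$ can be taken to be zero or one of the $b_i$.

Given a routing, fix a minimizing threshold $\pi_e$ on each edge. Reroute each demand $i$ on a shortest path for the lengths $c_e(a_i+(b_i-\pi_e)^+)$, breaking ties by a fixed infinitesimal perturbation that makes shortest paths unique. By (2), the cost does not increase. The new routing is *uncrossed*: if two demands with the same $(a_i,b_i)$ share two nodes, they share the subpath between them.

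Demands with $b_i=0$ contribute additively to (1), so they can be sent on shortest paths and removed. Until the end of Section 3 we keep only the $k$ uncertain demands, contract zero-cost edges, and assume $\mathrm{OPT}>0$ and $\Gamma\ge\gamma k$, where $0<\gamma\le1$. Put $w_i=a_i+b_i$ and $W=\sum_iw_i$. Then

$$\gamma w(A)\le f(A)\le w(A),\qquad f(A)=w(A)\ \text{ if }|A|\le\Gamma.\tag{3}$$

### 2.2. Trunk Designs

We regard each edge $e$ as a segment of length $c_e$, so that the shortest-path distance $d(x,y)$ is defined for interior points as well as nodes.

A *trunk design* has a finite list of *trunks*. Each trunk $\tau$ is a pair of points, whose distance we denote by $\ell_\tau$. Each demand travels between its endpoints by finitely many hops. A hop either traverses a trunk, in either direction, or is *private* and joins two arbitrary points. If $A_\tau$ is the set of demands using $\tau$, the cost of the design is

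$$\sum_\tau\ell_\tau f(A_\tau)+\sum_iw_i\cdot(\text{total distance of the private hops of }i).$$

**Proposition 1.** *Every trunk design costs at least* OPT. *For any $N\ge1$, one can compute in time $n^{O(N)}$ a routing that costs no more than any design with at most $N$ trunks.*

**Proof.** Choose a uniformly random cut point in each edge. Move every point used by a design to the end of its edge on the same side of the cut. A shortest $x$–$y$ route that covers length $\lambda$ of $e$ crosses its cut with probability $\lambda/c_e$, and this crossing moves the image by at most $c_e$. So no distance increases in expectation, and we may assume that the design uses only nodes.

Replace each trunk and each private hop by a shortest path, and extract a path from each demand's walk. By monotonicity and subadditivity, the resulting routing costs no more than the design. This proves the first claim.

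For the second, enumerate all lists of at most $N$ node pairs, together with a threshold $\pi_\tau\in\{0,b_1,\dots,b_k\}$ for each pair. Let each demand $i$ take a cheapest route when private hops cost $w_i$ per unit of distance and trunk $\tau$ costs $\ell_\tau(a_i+(b_i-\pi_\tau)^+)$. Add $\sum_\tau\Gamma\pi_\tau\ell_\tau$ to the total. By (2), the smallest value found is the cost of a best design with at most $N$ trunks. Convert that design into a routing as above. ∎

## 3. AN APPROXIMATION SCHEME

It remains to show that few trunks suffice. Fix an optimal uncrossed routing $(P_i)$, and let $A_y$ be the set of demands passing through the point $y$. Define two measures by integrating with respect to length:

$$\nu(X)=\int_Xf(A_y)\,dy,\qquad\mu(X)=\int_Xw(A_y)\,dy.$$

Thus $\nu(G)=\mathrm{OPT}$, and $\gamma\mu\le\nu\le\mu$ by (3).

### 3.1. Straightening an Optimal Routing

We first show that the savings made along a few given paths can be retained with few trunks. The proof uses two known ideas. Coarse differentiation [6] finds a scale at which the paths are nearly straight, and region growing [12] finds neighborhoods whose boundaries carry little traffic. We then collapse each neighborhood onto a chain of trunks by means of a distance function.

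**Proposition 2.** *Let $U$ be the union of $m$ paths whose lengths sum to $\Lambda$. Let $J\ge2$ and $M=\lceil Je^J\rceil$. There is a design with at most $mM^M$ trunks and cost at most*

$$\nu(U)+\mu(G\setminus U)+\frac{36W\Lambda}{\gamma J}.$$

**Proof.** *A density bound.* Let $X$ be a closed ball of radius $r$. For each $P_i$ that meets $X$, replace the part between its first and last points in $X$ by one private hop. Keep the portions of edges outside $X$ as trunks. This design costs at most $\mathrm{OPT}-\nu(X)+2rW$. Proposition 1 therefore gives

$$\mu(X)\le\nu(X)/\gamma\le2rW/\gamma.\tag{4}$$

*Choice of scale.* Discard given paths of length zero. For $l\ge0$, divide each remaining path into $M^l$ arcs of equal length. Let $\Lambda_l$ be the sum, over these arcs, of the distance between their ends. The triangle inequality gives $0\le\Lambda_l\le\Lambda_{l+1}\le\Lambda$. Hence $\Lambda_{l+1}-\Lambda_l\le\Lambda/M$ for some $l<M$. Fix this $l$.

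Let $\alpha$ be an arc at level $l$, of length $\lambda_\alpha$, and let $x_0,\dots,x_M$ divide it into $M$ equal parts. The trunks of $\alpha$ will be the pairs $\{x_{j-1},x_j\}$. This gives at most $mM^M$ trunks in all. Put

$$\sigma_j=\sum_{h=1}^jd(x_{h-1},x_h),\qquad\delta_\alpha=\sigma_M-d(x_0,x_M)+\lambda_\alpha/M.$$

By the choice of $l$ and $M$,

$$\sum_\alpha e^J\delta_\alpha\le2e^J\Lambda/M\le2\Lambda/J.\tag{5}$$

Let $\psi_\alpha(y)=d(x_0,y)$. Since $d(x_0,x_M)\le\psi_\alpha(x_j)+\sigma_M-\sigma_j$, we have

$$\sigma_j-\delta_\alpha\le\psi_\alpha(x_j)\le\sigma_j.\tag{6}$$

*Choice of neighborhoods.* Let $g_\alpha(y)=\min_jd(y,x_j)$. On each edge, both $g_\alpha$ and $\psi_\alpha$ are piecewise linear with slopes $\pm1$. In particular their level sets are finite. Define

$$\chi_\alpha(r)=\sum_iw_i\,\big|\{y\in P_i:g_\alpha(y)=r\}\big|.$$

The set $\{g_\alpha\le r\}$ lies in the ball of radius $\lambda_\alpha+r$ around $x_0$. By (4),

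$$\int_{\delta_\alpha}^{e^J\delta_\alpha}r\chi_\alpha(r)\,\frac{dr}r\le\mu(\{g_\alpha\le e^J\delta_\alpha\})\le\frac{2W}\gamma(\lambda_\alpha+e^J\delta_\alpha).$$

The integral of $dr/r$ over this interval is $J$. Choose $r_\alpha\in[\delta_\alpha,e^J\delta_\alpha]$ at which $r\chi_\alpha(r)$ is at most $1/J$ times the right-hand side. By (5),

$$\sum_\alpha r_\alpha\chi_\alpha(r_\alpha)\le\frac{4W\Lambda}{\gamma J}.\tag{7}$$

The neighborhood $X_\alpha=\{g_\alpha\le r_\alpha\}$ contains $\alpha$, because $r_\alpha\ge\lambda_\alpha/M$.

*Cutting the routes.* Order the arcs by nonincreasing $r_\alpha$. Subdivide $G$ at all points with $g_\alpha=r_\alpha$ for some $\alpha$. Assign each edge of the subdivided graph to the first arc whose neighborhood contains it, if there is one. Let $Y_\alpha$ be the union of the edges assigned to $\alpha$, and let $Y=\bigcup_\alpha Y_\alpha\supseteq U$.

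A *piece* is a maximal subpath of some $P_i$ whose edges are all assigned to one arc $\alpha$. Give each of its two ends the charge $w_ir_\alpha$, and let $\Phi$ be the total charge.

Consider an end $y$ of such a piece that is not an endpoint of $P_i$. The edge of $P_i$ beyond $y$ either is not contained in $X_\alpha$, or is contained in an earlier neighborhood that does not contain the last edge of the piece. In both cases $g_{\alpha'}(y)=r_{\alpha'}$ for some $\alpha'$ with $r_{\alpha'}\ge r_\alpha$. A point of $P_i$ is an end of at most two of its pieces. So (5) and (7) give

$$\Phi\le2W\max_\alpha r_\alpha+2\sum_\alpha r_\alpha\chi_\alpha(r_\alpha)\le\frac{12W\Lambda}{\gamma J}.\tag{8}$$

*The design.* Outside $Y$, each demand follows its old route privately, at total cost at most $\mu(G\setminus Y)$. For a piece from $y$ to $y'$ assigned to $\alpha$, choose $x_j$ within distance $r_\alpha$ of $y$ and $x_{j'}$ within distance $r_\alpha$ of $y'$. The demand hops privately to $x_j$, follows the trunks of $\alpha$ to $x_{j'}$, and hops privately to $y'$. These private hops cost at most $\Phi$ in total.

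Lay out the trunks of $\alpha$ along $[0,\sigma_M]$, and let $B_\sigma$ be the set of users of the trunk at position $\sigma$. These trunks cost $\int_0^{\sigma_M}f(B_\sigma)\,d\sigma$.

The piece above uses the positions between $\sigma_j$ and $\sigma_{j'}$. By continuity, each such position is a value of $\psi_\alpha$ on the piece, unless it lies between $\sigma_j$ and $\psi_\alpha(y)$ or between $\sigma_{j'}$ and $\psi_\alpha(y')$. By (6), each of these two *end intervals* has length at most $2r_\alpha$. Give both the weight $w_i$ of the demand. Monotonicity and subadditivity now yield

$$f(B_\sigma)\le\sum_{y\in Y_\alpha:\ \psi_\alpha(y)=\sigma}f(A_y)+(\text{weight of the end intervals of }\alpha\text{ containing }\sigma).$$

Because $\psi_\alpha$ has slopes $\pm1$, the first term integrates to at most $\nu(Y_\alpha)$. The second, summed over all arcs, integrates to at most $2\Phi$. Hence the design costs at most $\nu(Y)+\mu(G\setminus Y)+3\Phi$. The claim follows from $Y\supseteq U$, $\nu\le\mu$, and (8). ∎

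### 3.2. Demands of Comparable Size

Only edges with more than $\Gamma$ users produce savings. As in sampling algorithms for rent-or-buy [5, 9], a small random sample of demands is likely to include a user of such an edge. Here the sample appears only in the analysis.

**Proposition 3.** *Let $\Gamma\ge\gamma k$ and $0<\varepsilon<1$, and suppose that $w_i\le\omega w_j$ for all uncertain demands $i,j$. Some design of cost at most $(1+\varepsilon)$*OPT *has at most $N(\gamma,\varepsilon,\omega)$ trunks, for a computable function $N$. If the uncertain demands all have the same $(a_i,b_i)$, then $O(\gamma^{-4}\varepsilon^{-1}\log^3(2/(\gamma\varepsilon)))$ trunks suffice.*

**Proof.** Let $m=\lceil(\omega/\gamma)\ln(6/(\gamma\varepsilon))\rceil$. Draw $m$ paths independently, choosing $P_i$ with probability $w_i/W$. Let $U$ be their union and $\Lambda$ the sum of their lengths. The expectation of $W\Lambda$ is $m\mu(G)\le m\,\mathrm{OPT}/\gamma$.

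The measures $\mu$ and $\nu$ differ only on edges with more than $\gamma k$ users. Such an edge has $w(A_e)\ge\gamma W/\omega$, so it lies outside $U$ with probability at most $e^{-\gamma m/\omega}\le\gamma\varepsilon/6$. The expectation of $(\mu-\nu)(G\setminus U)$ is thus at most $\varepsilon\,\mathrm{OPT}/6$. By Markov's inequality, some outcome satisfies both

$$W\Lambda\le3m\,\mathrm{OPT}/\gamma,\qquad\nu(U)+\mu(G\setminus U)\le(1+\varepsilon/2)\mathrm{OPT}.\tag{9}$$

Proposition 2 with $J=216m/(\gamma^2\varepsilon)$ proves the first claim.

For identical demands take $\omega=1$. Since the routing is uncrossed, any two of its paths that meet do so in a single subpath. Delete from each sampled path the edges of the earlier ones. This decomposes $U$ into at most $m^2$ edge-disjoint paths, each of which meets any $P_i$ in at most one subpath.

Cut these paths into parts of length $\delta=\varepsilon\,\mathrm{OPT}/(4m^2W)$, with at most one shorter part each, and make the ends of each part a trunk. A demand uses a trunk if its path contains the whole part, and travels privately elsewhere. It traverses at most $2m^2$ parts incompletely. The cost is therefore at most

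$$\nu(U)+\mu(G\setminus U)+2m^2\delta W\le(1+\varepsilon)\mathrm{OPT}.$$

By (9), the number of trunks is at most $m^2+\Lambda/\delta\le m^2+12m^3/(\gamma\varepsilon)$. ∎

### 3.3. Arbitrary Demands

We remove the dependence on $\omega$ by applying the shifting technique [11] to the magnitudes of the deviations. Let $T=\lceil2/(\gamma\varepsilon)\rceil$. For $\theta\in\{0,\dots,T-1\}$, define the *class* of a number $x>0$ to be $\lfloor(\theta+\lfloor\log_2x\rfloor)/T\rfloor$. The algorithm is as follows.

1. Route the demands in $K_0=\{i:b_i\le\varepsilon a_i\}$ on shortest paths.
2. For each $\theta$:
   - Partition the other demands according to the class of $b_i$.
   - Treat each class as a separate instance with budget $\Gamma$. Route it by Proposition 1, with $N=N(\gamma,\varepsilon,\omega)$ and $\omega=2^T(1+1/\varepsilon)$.
   - Combine these routings with that of Step 1.
3. Return the cheapest of the $T$ routings.

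**Proposition 4.** *For all fixed $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$,* Rob-G *with $\Gamma\ge\gamma k$ has a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm. If the uncertain demands all have the same $(a_i,b_i)$, the running time is $n^{O(\gamma^{-4}\varepsilon^{-1}\log^3(2/(\gamma\varepsilon)))}$.*

**Proof.** The second statement follows directly from Propositions 1 and 3.

For the first, each class has at most $k$ demands. Its deviations differ by a factor less than $2^T$, and $b_i\le w_i\le(1+1/\varepsilon)b_i$. So Proposition 3 applies, and each class is routed within a factor $1+\varepsilon$ of its own optimum.

To bound the loss from separating the classes, choose $\theta$ uniformly at random. Fix a set $A$ disjoint from $K_0$ and a minimizing threshold $\pi$ for it. If $\pi=0$, then $f(A)=w(A)$ and separation loses nothing. Otherwise, use threshold $\pi$ in (2) for the class of $\pi$ and threshold zero for all other classes. Summing over the classes $K$ gives

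$$\sum_Kf(A\cap K)\le f(A)+\sum_{i\in A:\ b_i,\,\pi\text{ in different classes}}\min(b_i,\pi).$$

Two numbers with ratio $x\ge1$ lie in different classes with probability at most $(1+\log_2x)/T\le\gamma\varepsilon x$. The last sum therefore has expectation at most

$$\gamma\varepsilon\sum_{i\in A}\max(b_i,\pi)\le\gamma\varepsilon\Big(k\pi+\sum_{i\in A}(b_i-\pi)^+\Big)\le\varepsilon f(A).$$

For an arbitrary set $A$, we have $w(A\cap K_0)\le(1+\varepsilon)a(A\cap K_0)$ and $a(A\cap K_0)+f(A\setminus K_0)\le f(A)$. Hence

$$w(A\cap K_0)+\mathbb E\sum_Kf(A\cap K)\le(1+\varepsilon)f(A).$$

Sum this over the edges of an optimal routing, with weights $c_e$. For some $\theta$, the optima of the classes together with $\sum_{i\in K_0}w_id(s_i,t_i)$ total at most $(1+\varepsilon)$OPT. By subadditivity, the output costs at most $(1+\varepsilon)^2$OPT. Running the algorithm with $\varepsilon/3$ completes the proof. ∎

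## 4. HARDNESS RESULTS

In the instances below, every pair not mentioned has $a_i=b_i=0$. A terminal placed *at* a node is a new leaf attached to that node by a zero-cost edge.

### 4.1. Proportional Budgets

We use a result of Manurangsi [13, Corollary 2]. Suppose a set system of size $n$ is promised to contain $\kappa$ sets covering all elements. Under randomized Gap-ETH, no algorithm finds $\kappa$ sets covering three quarters of the elements in time $T(\kappa)n^{o(\kappa)}$, for any function $T$.

**Proposition 5.** *Fix a rational $\gamma\in(0,1/5]$.* Rob-G *with $\Gamma=\lceil\gamma|S|\rceil$ and $a_i=b_i\in\{0,1\}$ is strongly NP-hard. Under randomized Gap-ETH, it has no approximation scheme with running time $T(1/\varepsilon)n^{o(1/\varepsilon)}$, for any function $T$.*

**Proof.** Take sets $X_1,\dots,X_m$ whose union has $p$ elements, and an integer $\kappa\le m$. Create nodes $z_0,\dots,z_\kappa$. For $1\le r\le\kappa$ and $1\le j\le m$, join a node $y_{rj}$ to $z_{r-1}$ and $z_r$ by unit edges. Make each element $u$ a terminal. Join it to $y_{rj}$ by a *long* edge of length $5\kappa+r$ whenever $u\in X_j$.

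Let $q\ge3p$ be the least integer with $\Gamma=\lceil\gamma q(q-1)\rceil\ge p^2$. Then $\Gamma\le2p^2$: this follows from $\gamma\le1/5$ if $q=3p$, and from minimality otherwise. Place $p$ terminals at $z_0$ and $p$ at $z_\kappa$, and add unused terminals until there are $q$. Give $a_i=b_i=1$ to $\Gamma$ of the $2p^2$ ordered pairs between these two groups, and call them the *bundle*. Do the same for the $p$ pairs from each element to the terminals at $z_\kappa$.

After uncrossing, the bundle follows one $z_0$–$z_\kappa$ path $P$ and pays $2\Gamma$ per unit of length. As $p^2\le\Gamma$, every other demand pays 1 per unit on $P$ and 2 per unit elsewhere. If $P$ uses a long edge, it uses two, and the cost exceeds $20\kappa\Gamma$.

Otherwise $P$ has length $2\kappa$ and selects one set for each $r$. The cheapest route of an element covered by a selected set costs

$$2(5\kappa+r)+2(\kappa-r)+1=12\kappa+1,$$

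and that of an uncovered element costs $12\kappa+2$. Routes with three long edges cost more. If $h$ elements are uncovered, the best total for this $P$ is

$$4\kappa\Gamma+(12\kappa+1)p^2+ph\le18\kappa\Gamma\le36\kappa p^2.$$

Computing OPT thus decides Set Cover. If a cover exists, an approximation with $\varepsilon=1/(144\kappa)$ exceeds OPT by at most $p^2/4$. After uncrossing, its bundle avoids the long edges and selects sets with $h\le p/4$. Now apply [13]. ∎

### 4.2. Vanishing Budget Fractions

To handle budget fractions that vanish arbitrarily slowly, we need hard instances with very few demands compared with the size of the network.

A *bipartite CSP* consists of a simple bipartite graph with edge set $F$, an alphabet $\Sigma$, and a nonempty set of allowed pairs of letters for each edge. Its *value* is the largest fraction of edges satisfied by an assignment of letters to the vertices. We use the following fact.

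**(H)** *Under ETH, for every $\sigma\in(0,1)$ and every computable $T$, no algorithm distinguishes value 1 from value at most $\sigma$ in time $T(|F|)|\Sigma|^{O(1)}$.*

Guruswami et al. [10, Theorem 1.2] prove this for binary CSPs and some $\sigma<1$. Passing to the constraint–variable game and repeating it a constant number of times gives (H), because the parallel repetition bound for projection games does not depend on the alphabet [15].

The reduction borrows the system of views from Chuzhoy and Naor [4]. The use of random sharing and large girth to control the routes comes from Andrews [2].

**Proposition 6.** *Fix a rational $\rho>0$, let $C=\lceil1+\rho\rceil$, and let $\eta\le1/5$ be the reciprocal of an integer. There are $\sigma>0$, a computable $T$, and a reduction running in time $T(|F|)|\Sigma|^{O(1)}$ that maps a bipartite CSP to a number $Z>0$ and a* Rob-G *instance with the following properties. The instance has $\Gamma=1$ and at most $T(|F|)$ nonzero demands, all with $a_i=1$ and $b_i=\rho$. Moreover,*

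- *if the value is 1, then $\mathrm{OPT}\le(1+6C\eta)Z$;*
- *if the value is at most $\sigma$, then $\mathrm{OPT}\ge(1+\rho)(1-4\eta)Z$.*

**Proof.** In such an instance, a routing costs the sum of its path lengths plus $\rho$ times the length of their union. Set

$$D=C/\eta^2,\quad\Delta=2D,\quad R=CD/\eta,\quad\beta=\eta^22^{-\Delta-3},\quad L=R/\beta.$$

Choose an integer $\kappa$ large enough, and then $\sigma$ small enough, that

$$D^2L(2R+1)/\kappa+D\kappa^2L^2\sigma\le\eta.\tag{10}$$

*Views.* A *configuration* $x$ lists an edge $(u_{jl},v_{jl})\in F$ for each ordered pair of distinct $j,l\in\{1,\dots,\kappa\}$. A *labeled* configuration also lists an allowed pair of letters for each entry. The *view* $x|_j$, of *type* $j$, erases $v_{jl}$ and $u_{lj}$ for all $l\ne j$. Labeled views are obtained in the same way from labeled configurations, erasing letters together with their vertices.

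Let $H$ be the bipartite graph joining each labeled configuration to its $\kappa$ labeled views. Two labeled views are *close* if a walk in $H$ containing at most $R$ labeled views joins them.

A random *itinerary* starts with a uniform configuration $x_0$. At *stage* $r=1,\dots,D$, choose a uniform type $j_r$, put $y_r=x_{r-1}|_{j_r}$, and choose $x_r$ uniformly among the configurations with view $y_r$. Each $x_r$ is uniformly distributed.

Take a multiset of itineraries that represents this distribution exactly, and replicate it $M$ times, where $M$ is a large multiple of $1/\eta$. Its $k_0$ members are the demands. Put $Z=Dk_0$, and let $K_{ry}$ be the set of demands with $y_r=y$.

*The skeleton.* For each nonempty $K_{ry}$ and each $h\in\{1,\dots,\Delta\}$, create $\eta|K_{ry}|$ new disjoint oriented edges of length $1/\Delta$, called *slots*. Choose a map $\varphi_{ryh}$ from $K_{ry}$ to these slots.

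Demand $i$ has its own nodes $s_i,(i,0),\dots,(i,D),t_i$, and its *track* visits them in this order. The first and last edges have length $\eta D$. Between $(i,r-1)$ and $(i,r)$, the track traverses the slots $\varphi_{ry_rh}(i)$ for $h=1,\dots,\Delta$, each from tail to head. Consecutive slots are joined by *links* of length $\eta/\Delta$. Two *gates* of length $\eta$ attach the first and last slots to $(i,r-1)$ and $(i,r)$. All edges other than slots belong to one track only, and on each track their total length is at most $5\eta D$. Orientations are now forgotten.

For large $M$, we can choose the maps and discard at most $\eta k_0$ demands, together with their non-slot edges, so that the following hold. The sets $K_{ry}$ keep their original meaning.

(i) If $A\subseteq K_{ry}$ and $|A|\le\beta|K_{ry}|$, then $\sum_h(|A|-|\varphi_{ryh}(A)|)\le2|A|$.

(ii) The skeleton has no cycle of length at most $(C+2)D$.

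To see this, choose all values of the maps independently and uniformly. Write $m=|K_{ry}|$ and $p=|A|$. When the $\Delta p$ values on $A$ are exposed one at a time, each repeats an earlier one with probability at most $p/(\eta m)$. So (i) fails for $K_{ry}$ with probability at most

$$\sum_{1\le p\le\beta m}\binom mp2^{\Delta p}\Big(\frac p{\eta m}\Big)^{2p}\le\sum_{1\le p\le\beta m}\Big(\frac{e2^\Delta p}{\eta^2m}\Big)^p.$$

Each term is at most $2^{-p}$ and tends to zero as $M\to\infty$, so the sum tends to zero. The number of sets $K_{ry}$ does not depend on $M$.

For (ii), consider the incidence graph between demands and their slots. It has $O(M)$ vertices, and any $p$ specified incidences occur together with probability at most $(\eta M)^{-p}$. Its expected number of cycles with any fixed number of edges is therefore $O(1)$.

A skeleton cycle violating (ii) has at most $(C+2)D\Delta/\eta$ edges. It must change tracks, and it can do so only at a common slot. Since each track is a simple path, consecutive changes occur at different slots. The cycle thus yields a closed nonbacktracking walk, and hence a cycle, with boundedly many edges in the incidence graph. Discard one demand from each such cycle. With probability tending to one, this discards at most $\eta k_0$ demands.

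The skeleton depends only on the graph of the CSP, so a suitable one can be found by exhaustive search in time bounded in terms of $|F|$.

*The network.* Replace $(i,r)$ by one node $(i,r,\xi)$ for each labeling $\xi$ of the configuration $x_r$ of demand $i$. Join $s_i$ to all copies of $(i,0)$, and $t_i$ to all copies of $(i,D)$. Replace the slots and links belonging to $(r,y)$ by one copy, the *block* $(r,\lambda)$, for each labeling $\lambda$ of $y$. A stage-$r$ gate of demand $i$ is copied once for each labeling $\xi$ of its configuration end, and that copy leads into block $(r,\xi|_{j_r})$. Copies keep their lengths. Finally, add edges of length $2CD$ to make the network connected. The construction takes time $T(|F|)|\Sigma|^{O(\kappa^2)}$.

*Value 1.* Label all configurations and views by one satisfying assignment, and route each demand on the corresponding copy of its track. The path lengths sum to at most $(1+5\eta)Z$. At most one copy of each slot is used, and the slots have total length $\eta Z$. The union therefore has length at most $6\eta Z$, which gives the first bound.

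*Value at most $\sigma$.* Fix a routing. Call a demand *short* if its path has length at most $CD$. A short path projects to an $s_i$–$t_i$ walk in the skeleton. This walk contains every edge of the track of $i$, since otherwise the walk and the track would contain a cycle violating (ii). Also, a short path uses at most $R$ gates, so it enters blocks at most $R$ times.

For a labeling $\lambda$ of $y$, let $A_{r\lambda}$ be the set of short demands in $K_{ry}$ that enter block $(r,\lambda)$. Call $\lambda$ *popular at stage $r$* if $|A_{r\lambda}|>\beta|K_{ry}|$. Over the labelings of $y$ we have $\sum_\lambda|A_{r\lambda}|\le R|K_{ry}|$, so at most $L$ of them are popular.

Call a configuration $x$ *clean at stage $r$* if there are no $j\ne l$ and no labelings of $x|_j$ and $x|_l$, both popular at stage $r$, whose respective letters at $u_{jl}$ and $v_{jl}$ form an allowed pair. A uniform $x$ fails to be clean with probability at most $\kappa^2L^2\sigma$. Indeed, fix $j$, $l$, a position in each of the two lists of popular labelings, and all entries of $x$ other than $(j,l)$. Then $x|_j$ depends only on $u_{jl}$, and $x|_l$ only on $v_{jl}$. The selected labelings define a partial assignment for the CSP, which satisfies a uniform edge with probability at most $\sigma$.

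We claim that if $x$ is clean at stage $r$, then any labeled view $\lambda$ is close to a stage-$r$ popular labeling of $x|_j$ for at most $2R+1$ indices $j$. For each such $j$, fix a witnessing walk, and let $I_j$ be the set of at most $R$ types occurring on it. If there were more than $2R+1$ indices, counting ordered pairs would give $j\ne l$ with $l\notin I_j$ and $j\notin I_l$.

Only views of type $l$ erase $u_{jl}$, so this vertex and its letter stay fixed along the walk for $j$. Likewise, $v_{jl}$ and its letter stay fixed along the walk for $l$. Both therefore appear in $\lambda$, and their letters form an allowed pair. This contradicts cleanness and proves the claim.

Call an itinerary *exceptional* if, for some $r<r'$, a labeling of $y_r$ popular at stage $r$ is close to a labeling of $y_{r'}$ popular at stage $r'$. Condition on the itinerary up to $x_{r'-1}$. If that configuration is clean at stage $r'$, the claim bounds the probability of this event for $(r,r')$ by $L(2R+1)/\kappa$. By (10), at most $\eta k_0$ demands are exceptional.

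Consider a short demand that is not exceptional. Edges at terminals have length at least $\eta D$, so the terminals on its path cut it into at most $C/\eta=\eta D$ portions. Each portion traces a walk in $H$, so the labels of its blocks are pairwise close. Thus, in each portion, there is at most one stage $r$ for which the path enters a block $(r,\lambda)$ with $\lambda$ a popular labeling of its own view $y_r$.

For each of the remaining stages, at least $(1-\eta)D$ in number, select one used copy of each of the demand's $\Delta$ slots. All selected copies lie in unpopular blocks. If there are $k_1$ short demands, we have made at least $(k_1-\eta k_0)(1-\eta)D\Delta$ selections.

The quantity $|A|-|\varphi_{ryh}(A)|$ is monotone in $A$. So by (i), the number of selections in block $(r,\lambda)$ exceeds the number of distinct selected edges by at most $2|A_{r\lambda}|$. These excesses sum to at most $2Rk_0=\eta\Delta Z$. The union of the paths therefore has length at least $k_1D-3\eta Z$.

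Each short path has length at least $D$, and each other path has length more than $(1+\rho)D$. At least $(1-\eta)k_0$ demands remain, so the cost is at least $(1+\rho)(1-\eta)Z-3\rho\eta Z$. This gives the second bound. ∎

We can now classify budget rules.

**Proposition 7.** *Let $g$ be a computable integer function with $1\le g(q)\le q(q-1)$ for $q\ge2$, and consider* Rob-G *with $\Gamma=g(|Q|)$.*

(a) *If $\inf_qg(q)/q^2>0$, the problem has a PTAS.*

(b) *If $\inf_qg(q)/q^2=0$ and ETH holds, then for all fixed rational $\rho,\varepsilon>0$ it has no polynomial-time $(1+\rho-\varepsilon)$-approximation, even when $b_i=\rho a_i$ for all $i$.*

**Proof.** Part (a) follows from Proposition 4, since $k\le|Q|^2$.

For (b), take an instance from Proposition 6 with $k$ nonzero demands. Search for $q$ with $2k\lceil\sqrt{g(q)}\rceil\le q$. Such a $q$ exists by assumption, and the search time depends only on $k$. Put $\Gamma=g(q)$. Place $\lceil\sqrt\Gamma\rceil$ terminals at each $s_i$ and each $t_i$, in place of the old terminals, and replace demand $i$ by $\Gamma$ copies between these two groups. Add unused terminals until there are $q$.

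In an uncrossed routing, the copies of a demand travel together between $s_i$ and $t_i$. An edge used by $p\ge1$ original demands then needs capacity $\Gamma(p+\rho)$. So the optimum is multiplied by exactly $\Gamma$. For sufficiently small $\eta$, a polynomial-time $(1+\rho-\varepsilon)$-approximation would separate the two cases of Proposition 6, contradicting (H). ∎

## 5. CONCLUDING REMARKS

The two budgets considered in [1] lie on opposite sides of a threshold. With 15% of the pairs, *Rob-G* is strongly NP-hard but can be approximated to any fixed accuracy in polynomial time. With $\Gamma=1$, or any computable rule whose fraction of the pairs vanishes, shortest paths already give the best constant factor under ETH when deviations are a fixed multiple of nominal values.

The scheme is a theoretical result. For arbitrary demands, our bound on the number of trunks, and hence on the exponent of the running time, is triply exponential in $1/(\gamma\varepsilon)$. We do not know whether a polynomial bound holds, as it does for identical demands. Our results also do not account for the observed speed of the branch-and-price method in [1].

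Proposition 2 uses only monotonicity, subadditivity, and the inequalities $\gamma w(A)\le f(A)\le w(A)$. The first two properties hold for the worst-case load under any bounded set of nonnegative traffic matrices. Trunk designs may therefore be useful for other uncertainty sets, provided that the assignment of demands to a fixed list of trunks can be optimized efficiently.

## REFERENCES

[1] A. Altın, E. Amaldi, P. Belotti, and M.Ç. Pınar, Provisioning virtual private networks under traffic uncertainty, Networks 49 (2007), 100–115.

[2] M. Andrews, "Hardness of buy-at-bulk network design," Proc IEEE FOCS, 2004, pp. 115–124.

[3] D. Bertsimas and M. Sim, The price of robustness, Oper Res 52 (2004), 35–53.

[4] J. Chuzhoy and J. Naor, The hardness of metric labeling, SIAM J Comput 36 (2007), 1376–1386.

[5] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer, Connected facility location via random facility sampling and core detouring, J Comput System Sci 76 (2010), 709–726.

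[6] A. Eskin, D. Fisher, and K. Whyte, Coarse differentiation of quasi-isometries I: Spaces not quasi-isometric to Cayley graphs, Ann of Math 176 (2012), 221–260.

[7] I. Gholami and M. Hajiaghayi, Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap, arXiv:2611.06894, 2026.

[8] N. Goyal, N. Olver, and F.B. Shepherd, The VPN conjecture is true, J ACM 60 (2013), Article 17.

[9] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden, Approximation via cost sharing: Simpler and better approximation algorithms for network design, J ACM 54 (2007), Article 11.

[10] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, "Parameterized inapproximability hypothesis under ETH," Proc ACM STOC, 2024; arXiv:2311.16587.

[11] D.S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J ACM 32 (1985), 130–136.

[12] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J ACM 46 (1999), 787–832.

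[13] P. Manurangsi, "Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem)," Proc ACM-SIAM SODA, 2020; arXiv:1910.11850.

[14] N. Olver and F.B. Shepherd, Approximability of robust network design, Math Oper Res 39 (2014), 561–572.

[15] A. Rao, Parallel repetition in projection games and a concentration bound, SIAM J Comput 40 (2011), 1871–1891.
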